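# Negative Bayesian Regret in a Decentralized Cognitive Radio Network Against Sensing-Only Jammers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sawant, Kumar, Hanawal and Darak give constant-regret algorithms for secondary users (SUs) facing jammers that learn the channel statistics and then follow one prescribed attack. We find the optimal order of regret against all coordinated jammers that choose their targets from their own sensing results alone. There are $N$ SUs and $K\ge N+J$ channels, of which $J$ are attacked in each of $T$ slots. Regret is measured against the max-min throughput and averaged over a smooth prior. Almost every instance has a nondegenerate equilibrium of one of two kinds. For priors supported on one kind, with a fixed margin from degeneracy, the optimal regret is negative. It is $-\Theta(\sqrt T)$ if the jammers' equilibrium attack covers exactly the channels on which the SUs randomize, and $-\Theta(T^{2/3})$ otherwise. One algorithm attains both rates with anonymous SUs that know neither the statistics, nor $N$ and $J$, nor the cause of a collision. An informed central controller cannot improve either order. Jammers that also react to collisions can limit the gain to $O(T^{1/3})$.

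## 1 Introduction

Secondary users (SUs) in a decentralized cognitive radio network must find the channels that primary users leave idle, and share them without a controller. Sawant et al. [1] add jammers to this problem. Their jammers are built like the SUs: they do not know the channel statistics and must estimate them by sensing. After a learning phase they attack the best $N$ channels at random. The SU algorithms of [1] estimate $N$ and $J$, and are shown there to have constant regret with high probability against this attack.

We ask how far this guarantee can be improved when the jammers may learn from their sensing results in any way they like. The benchmark is then the max-min throughput, which is what the SUs could secure if both sides knew the statistics. It might seem that equally ignorant SUs can at best match it. We show that they can exceed it by a power of $T$, and we determine the power.

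Part of the gain comes from a quantity that [1] discards. There an SU estimates $J$ by adding up its collision frequencies over the channels and rounding the sum. Suppose the sum is slightly above $J$. Then the jammers have probably found their channels idle more often than they should have. They therefore overrate the channels, and in relative terms they overrate the poor ones most. They cannot notice this, because good luck and a good channel look the same to them. An SU that moves from a poor channel to a good one at such times gains order $1/\sqrt T$ per slot.

Our results assume $N+J\le K$, jammers that attack exactly $J$ channels in each slot, and instances at a known margin $\varepsilon$ from degeneracy. The horizon is large, and constants depend on $K$ and $\varepsilon$.

- We propose the algorithm CLJ (Coordination against Learning Jammers). Call an instance *matched* if the jammers' equilibrium attack covers exactly the channels on which the SUs randomize. For every smooth prior on matched instances, CLJ has regret at most $-c\sqrt T$ against every jammer algorithm that uses only its sensing results.
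- For every smooth prior on unmatched instances, CLJ has regret at most $-cT^{2/3}$ against the same jammers.
- Both orders are optimal, even for centrally controlled SUs that know the statistics.
- Jammers that also use their collisions with the SUs can hold the gain to $O(T^{1/3})$. The restriction on the jammers is therefore needed, and detecting the SUs has real value for them.

Section 2 gives the model. Sections 3 and 4 treat matched and unmatched instances, and Section 5 treats jammers that use collisions. Section 6 works out an example and compares our benchmark with that of [1]. Section 7 concludes.

**Related Work:** The algorithms of [1] build on Musical Chairs [2]. Signalling through collisions, which we use during set-up, follows [3]. Mahesh et al. [4] allow arbitrary attackers and obtain regret that grows with the number of adversarial collisions. None of these works gains from the attacker's ignorance.

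For unknown matrix games, O'Donoghue et al. [5] obtain regret $\tilde O(\sqrt T)$ against the value. Maiti et al. [6] obtain instance-dependent polylogarithmic regret under full-information feedback, and under bandit feedback for $2\times2$ games. They also prove the result closest to ours: a learner that ignores its opponent's actions can be made to lose order $\sqrt T$. Their opponent knows the matrix and best-responds to the learner's current mixed strategy. Our SUs know neither, and one SU algorithm works against all learners in the class. Payoffs above the value are also studied in [7]–[9], against learners with a specified update rule.

That an estimator must be correlated with its own samples is the basis of fingerprinting and score attacks [10]–[12], and we use their integration by parts. Those attacks are given the true parameter or an independent reference sample. Here the fixed number of jammers takes the place of the reference. We also use online gradient ascent [13] with a small step, in the spirit of [14], and Newman's reduction of shared randomness [15]. The split between $\sqrt T$ and $T^{2/3}$ resembles the one in partial monitoring [16].

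## 2 Network Model

There are $K$ channels, $N\ge1$ SUs and $J\ge1$ jammers, with $N+J\le K$. In slot $t$, channel $i$ is idle ($S_i(t)=1$) with probability $\mu_i$, independently across channels and slots.

The SUs run the same algorithm with private randomness. They share a clock and channel labels, but do not know $N$, $J$ or $\mu$. In each slot an SU senses one channel, and may transmit if it is idle. The transmission succeeds if no other SU transmits there and the channel is not attacked. The SU learns whether it succeeded, but not why it failed.

The jammers choose a set $Y(t)$ of $J$ distinct channels, sense them, and jam the idle ones. We write $Y_i(t)$ for the indicator of $i\in Y(t)$. A jammer algorithm is **sensing-only** if $Y(t)$ is a function of its random bits and the states it has sensed so far. It may be designed with knowledge of $K,N,J,T$, the prior and the SU algorithm. The coordinated jammers of [1] use collisions only to estimate $N$, so they are sensing-only once $N$ is given to them.

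Let $x,y\in[0,1]^K$ range over vectors with $\sum x_i=N$ and $\sum y_i=J$. These are exactly the marginals of random $N$-sets and $J$-sets. Define
$$V(\mu)=\max_x\min_y\sum_i\mu_ix_i(1-y_i),\qquad R_T(\mu)=TV(\mu)-\mathbb E[\text{successes in }T\text{ slots}].$$

Jammers with the right $y$ built into their algorithm force $R_T(\mu)\ge0$. To express their ignorance we draw $\mu$ from a prior density $\pi$ and put $R_T(\pi)=\int R_T(\mu)\pi(\mu)\,d\mu$. The prior is **smooth** if $\pi$ is twice continuously differentiable on $\mathbb R^K$. Our SUs do not need to know it.

**Definition 1.** An instance $\mu\in[\varepsilon,1-\varepsilon]^K$ is *$\varepsilon$-regular* if its entries differ pairwise by at least $\varepsilon$ and there are $x^*,y^*$ and $\lambda,\nu>0$ as follows. The sets $A=\{i:y_i^*>0\}$ and $B=\{i:0<x^*_i<1\}$ have equal size, and:

1. On $A$, $\mu_ix_i^*=\lambda$ and $\varepsilon\le y_i^*\le1-\varepsilon$. Off $A$, $\mu_ix_i^*\le\lambda-\varepsilon$.
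2. On $B$, $\mu_i(1-y_i^*)=\nu$ and $\varepsilon\le x_i^*\le1-\varepsilon$. Off $B$, $\mu_i(1-y_i^*)$ is at least $\nu+\varepsilon$ where $x^*_i=1$, and at most $\nu-\varepsilon$ where $x^*_i=0$.

The instance is *matched* if $A=B$, and *unmatched* otherwise.

A channel in $A\setminus B$ has $\mu_i=\lambda$, and a channel in $B\setminus A$ has $\mu_i=\nu$. So each difference has at most one element. Since $|A|>J\ge1$, the sets $A$ and $B$ intersect. Also $\lambda,\nu\ge\varepsilon^2$.

Throughout, $T$ is large and $\|\cdot\|$ is the Euclidean norm. The constants in $O(\cdot)$, and positive constants $c,c'$, depend only on $K$ and $\varepsilon$. The terms $O_*(\cdot)$ and $o(\cdot)$ may also depend on $\pi$ and on a parameter $\omega$ introduced below. Nothing depends on the jammer algorithm.

**Lemma 1.**

(a) For an $\varepsilon$-regular $\mu$, the pair $(x^*,y^*)$ is the unique saddle point.

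(b) Every $\mu'$ within distance $c$ of such a $\mu$ is $\varepsilon/2$-regular with the same $A$ and $B$, and its saddle point is within $O(\|\mu'-\mu\|)$ of $(x^*,y^*)$. In the matched case $y^*$ depends locally only on $(\mu_i)_{i\in A}$.

(c) Almost every $\mu\in(0,1)^K$ is $\varepsilon$-regular for some $\varepsilon>0$.

**Proof:** (a) By Definition 1, $x^*$ and $y^*$ are best responses to each other. Any optimal $x$ is a best response to $y^*$, so it equals $x^*$ off $B$. Also $y^*$ is a best response to $x$, so $\mu_ix_i$ is constant on $A$. If $A=B$, the condition $\sum x_i=N$ fixes the constant. Otherwise the constant is $\mu_i$ for the channel $i\in A\setminus B$, and $\sum x_i=N$ fixes the remaining coordinate. The same argument determines $y$.

(b) This computation gives $x^*,y^*,\lambda,\nu$ as rational functions of $\mu$ whose denominators are bounded away from zero. The inequalities therefore persist near $\mu$. In the matched case, $y^*_i=1-\nu/\mu_i$ on $A$ with $\nu=(|A|-J)/\sum_{A}\mu_j^{-1}$.

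(c) Let $\mu$ have distinct entries. A solvable linear program has a strictly complementary optimal pair [17]. Here this gives a saddle point and numbers $\lambda,\nu$ with two properties:

- $\mu_ix_i^*$ is below, equal to or above $\lambda$ according as $y_i^*$ is $0$, fractional or $1$.
- $\mu_i(1-y^*_i)$ is below, equal to or above $\nu$ according as $x_i^*$ is $0$, fractional or $1$.

At least $K-J\ge N$ channels have $y^*_j<1$, so $\lambda\ge0$. Suppose $y_i^*=1$. Then $x^*_i>0$, so $\nu\le0$, and all those other channels have $x_j^*=1$. This contradicts $\sum x^*_j=N$. Hence every $y^*_i<1$, and so $\lambda>0$. As above, $A\cap B\ne\emptyset$, which gives $\nu>0$.

It remains to check $|A|=|B|$. Otherwise one set is the other plus a channel $i$. One of the two sum conditions then makes $\sum_{j\in A\cap B}\mu_i/\mu_j$ an integer, which happens only on a null set. ∎

## 3 Matched Instances

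### 3.1 SU Algorithm: CLJ

CLJ takes $K$, $T$ and $\varepsilon$ as inputs and runs two subroutines in sequence. The first uses *polls* of $\ell=\lceil T^{1/4}\rceil$ slots each.

In a poll, every SU has a level $q\in\{1/2,1\}$. In each slot it senses a uniformly random channel $i$ and, if the channel is idle, transmits with probability $q$. It averages $\mathbf 1\{\text{success}\}/(q\hat\mu_i)$ over the poll, where $\hat\mu$ comes from Step 1 below. It rounds the result to the nearest number of the form
$$(1-J'/K)\,(1-1/K)^{k}\,(1-1/(2K))^{k'},\qquad 0\le J',k,k'<K.$$

**Subroutine 1: Set-Up**

1. All SUs silently sense the same channel, cycling through the channels $\ell$ times. They obtain the same empirical means $\hat\mu$.
2. They run one poll with all levels $1/2$ and one with all levels $1$. The two results determine $N$ and $J$. Each later poll tells everyone how many SUs used level $1$.
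3. Each SU draws an identifier of $\lceil2\log_2T\rceil$ bits. Polling the extensions of each nonempty prefix reveals all identifiers, and so gives the SUs ranks. The first SU is the *leader*.
4. The leader announces a random seed of $\lceil5\log_2T\rceil$ bits, one bit per poll.

The subroutine is padded to a fixed length $t_0=O(T^{1/4}\log T)$. Let $\mu^0=\hat\mu$ if $\hat\mu$ is $\varepsilon/2$-regular, and let $\mu^0$ be a fixed $\varepsilon$-regular instance otherwise. From now on $A$ and $B$ are the sets of $\mu^0$, and $x^0$ is its optimal SU vector.

Let $b$ be the worst channel of $A\cap B$ under $\mu^0$. If $\mu^0$ is matched, let $a$ be the best channel of $B$ and put $d=e_a-e_b$, where $e_i$ is the $i$-th unit vector. Otherwise put $d=0$.

Renumber the remaining slots $1,\dots,n$, where $n=T-t_0$. Let $\omega>0$ be a small constant depending on $K$ and $\varepsilon$, and set
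$$\kappa=\frac{\varepsilon}{4K},\qquad \rho=\omega^2\le\frac\kappa8,\qquad\alpha=\frac{\omega^4}{\sqrt n}.$$

Call an $N$-set *admissible* if it contains every channel with $x^0_i=1$ and none with $x_i^0=0$. Such a set has between $1$ and $|B|-1$ channels in $B$. So for each $i\in B\setminus\{b\}$ we can fix an $(N-1)$-set $X_i$ such that $X_i\cup\{i\}$ and $X_i\cup\{b\}$ are both admissible.

We describe the second subroutine with unlimited shared randomness. Lemma 2 replaces it by the seed. The leader privately holds a vector $u(t)$, defined below, which is supported on $B$ and sums to zero.

**Subroutine 2: Probe and Steer.** In each slot the shared randomness independently selects one of the following modes. Every SU transmits whenever its channel is idle.

1. *Probe $i$*, with probability $\kappa$ for each $i\in B$. The leader takes $i$, and the other SUs complete a fixed admissible set.
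2. *Steer $i$*, with probability $\kappa$ for each $i\in B\setminus\{b\}$. The other SUs take $X_i$. The leader takes $i$ with probability $1/2+u_i(t)/\kappa$, and takes $b$ otherwise.
3. With the remaining probability, the SUs take a random admissible set. Its marginals are chosen to make the overall marginals $x^0$ when $u(t)=0$.

Mode 3 is feasible because the other modes have total probability at most $\varepsilon/2$, while $\varepsilon/2\le x^0_i\le1-\varepsilon/2$ on $B$. The SUs never collide with each other, and their marginals are $x^0+u(t)$.

Let $P_i(t)$ indicate a probe of $i$. The leader observes $\hat r_i(t)=P_i(t)S_i(t)(1-Y_i(t))/\kappa$. On $B$, this is an unbiased estimate of
$$r_i(t)=\mu_i(1-Y_i(t)).$$
Let $\mathcal U$ be the set of vectors supported on $B$ with sum zero and norm at most $3\rho$. The leader computes
$$g(1)=0,\qquad g(t+1)=\mathrm{Proj}_{\mathcal U}\big(g(t)+\alpha\hat r(t)\big).$$

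It also counts its idle probes $F_i(t)=\sum_{s\le t}P_i(s)S_i(s)$, and the collisions among them, $C_i(t)=\sum_{s\le t}P_i(s)S_i(s)Y_i(s)$. With $0/0=0$, the scaled error of its jammer count is
$$W_t=\frac t{\sqrt n}\Big(\sum_{i\in B}\frac{C_i(t)}{F_i(t)}-J\Big).$$
The leader uses
$$u(t+1)=g(t+1)+\rho\sin(\omega W_t)\,d\qquad\text{for } n/2\le t<n,$$
and $u=g$ in earlier slots. Thus $|u_i|\le4\rho\le\kappa/2$. The sine term earns the gain. The term $g$ punishes jammers that drift away from equilibrium.

### 3.2 Jammer Algorithm

The following algorithm gives the matching lower bound on regret. The jammers first sense every channel $\ell$ times. In each later slot they compute the empirical means of all their samples. If these form an $\varepsilon/2$-regular instance, they draw $Y(t)$ with its optimal marginals. Otherwise they draw $Y(t)$ uniformly.

### 3.3 Analysis of CLJ

Let $\mathcal E$ be the event $\max_i|\hat\mu_i-\mu_i|\le T^{-1/10}$. By Hoeffding's inequality it fails with probability at most $2K\exp(-2T^{1/20})$. Its complement therefore adds $o(1)$ to the expectation of any polynomially bounded quantity. On $\mathcal E$, the sets $A$ and $B$ are those of $\mu$, and $\|x^0-x^*\|=o(1)$.

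The *ideal process* runs Subroutine 2 with the correct $N$ and $J$, distinct ranks and unlimited shared randomness. Its gain is
$$G=\mathbb E\sum_{t=1}^n\big(\langle x^0+u(t),r(t)\rangle-V(\mu)\big).$$
Expectations include the draw of $\mu$.

**Lemma 2.** If $\pi$ is supported on $\varepsilon$-regular instances, then $R_T(\pi)\le-G+O(t_0)$ against every sensing-only jammer algorithm.

**Proof:** Consider one SU in a poll. Given the past and $Y(t)$, the term that it averages has mean
$$\frac1K\sum_{i\notin Y(t)}\frac{\mu_i}{\hat\mu_i}\prod_{q'}\Big(1-\frac{q'}K\Big),$$
where $q'$ runs over the levels of the other SUs. On $\mathcal E$ this equals $(1-J/K)\prod_{q'}(1-q'/K)+o(1)$, whatever $Y(t)$ is. By Azuma's inequality, all $O(\log T)$ polls round correctly except with probability $O(T^{-2})$. The ratio of the first two results determines $N$, and then either result determines $J$. The identifiers are distinct except with probability $O(T^{-2})$.

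Now fix $N$, $J$ and the full arrays $S$ and $Y$. The number of successes in Subroutine 2, averaged over the leader's coins, is a function of the shared random sequence with values in $[0,KT]$. Draw a list of $2^{\lceil5\log_2T\rceil}$ independent sequences. The average over the list differs from the mean by more than $1$ with probability at most $2\exp(-2T^3/K^2)$.

There are at most $K^24^{KT}$ choices of $(N,J,S,Y)$, so some list is accurate for all of them. CLJ contains such a list, and the seed selects an entry. The arrays $S$ and $Y$ are independent of the seed because the jammers are sensing-only. So the replacement costs at most $1$. The set-up slots cost $O(t_0)$. ∎

We now work in the ideal process. Define
$$\Lambda_t=\sum_{s\le t}\big(J-|Y(s)\cap A|\big),\qquad\Lambda=\Lambda_n,\qquad Z=\max_{t\le n}\max_{i,j\in B}\sum_{s\le t}\big(r_i(s)-r_j(s)\big).$$
Thus $\Lambda$ counts attacks outside $A$, and $Z$ measures imbalance on $B$. On $\mathcal E$, Definition 1 gives
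$$\sum_{t}\langle x^*,r(t)\rangle\ge nV(\mu)+\varepsilon\Lambda.\tag{1}$$

For a sequence $h$, let $\mathrm{TV}(h)$ be the norm of its first term plus the sum of the norms of its increments.

**Lemma 3.** Let $h(t)\in\mathcal U$ satisfy $\|h(t)\|\le2\rho$, and be determined by $\mu$ and the history before slot $t$. Then
$$\mathbb E\sum_t\langle g(t)-h(t),r(t)\rangle\ \ge\ -\frac{6\sqrt n}{\omega^2}\,\mathbb E\,\mathrm{TV}(h)-O(\omega^4\sqrt n),\tag{2}$$
$$\mathbb E\sum_t\langle g(t)-h(t),r(t)\rangle\ \ge\ \frac\rho2\,\mathbb EZ-\frac{6\sqrt n}{\omega^2}\,\mathbb E\,\mathrm{TV}(h)-O(\sqrt n).\tag{3}$$

**Proof:** For any sequence $h$ in $\mathcal U$, with $h(0)=0$,
$$\|g(t+1)-h(t)\|^2\le\|g(t)-h(t)\|^2+2\alpha\langle g(t)-h(t),\hat r(t)\rangle+\alpha^2/\kappa^2,$$
$$\|g(t)-h(t)\|^2\le\|g(t)-h(t-1)\|^2+12\rho\|h(t)-h(t-1)\|.$$
Summing gives, on every sample path,
$$\sum_t\langle g(t)-h(t),\hat r(t)\rangle\ge-\frac{6\rho}\alpha\mathrm{TV}(h)-\frac{\alpha n}{2\kappa^2}.$$
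Taking expectations proves (2).

For (3), let $(t^*,i,j)$ attain $Z$. Apply the pathwise bound to $h+h'$, where $h'(t)=\frac\rho2(e_i-e_j)\mathbf 1\{t\le t^*\}$. We have $\mathrm{TV}(h')\le2\rho$. Doob's inequality for the martingale $\sum_{s\le t}(\hat r(s)-r(s))$, restricted to $B$, gives $\mathbb E\sum_t\langle h'(t),\hat r(t)\rangle\ge\frac\rho2\mathbb EZ-O(\sqrt n)$. ∎

For the rest of this section, $\pi$ is smooth and supported on matched $\varepsilon$-regular instances. Fix $t$ with $n/2\le t<n$, and put
$$f_t=\langle d,r(t+1)\rangle,\qquad\bar y_i=\frac1t\sum_{s\le t}Y_i(s),\qquad z=\frac{\mathbb E\Lambda}{\sqrt n}.$$
The event $d=0$ contributes nothing to Lemmas 4 and 5, so we take $A=B$.

The processes $M_i=F_i(t)/(\kappa\mu_i)-t$ and $M_i'=C_i(t)/(\kappa\mu_i)-t\bar y_i$ are martingales in $t$ with increments $O(1)$. Put
$$U_i=M'_i-\bar y_iM_i,\qquad L_t=\frac{\sum_{i\in A}U_i-\Lambda_t}{\sqrt n},\qquad Q_t=-\frac1t\sum_{i\in A}U_iM_i.$$
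These give the linear and quadratic parts of $W_t$.

Let $H$ consist of the jammers' random bits, all channel states of the set-up slots, and the states sensed by the jammers in slots $1,\dots,t$. It determines $\mu^0$ and $Y(1),\dots,Y(t+1)$. Given the random bits, the probability of these states is a product $\mathcal L(\mu)$ of factors $\mu_i$ and $1-\mu_i$.

With $H$ fixed, let $\partial$ be the derivative in $\mu$ along the vector field
$$v_i=(1-\bar y_i)(1-\mu_i)\,\mathbf 1\{i\in A\}.$$
Define
$$m=\frac{\partial\log\mathcal L}{\sqrt n},\qquad\tau^2=-\frac{\partial m}{\sqrt n},\qquad\sigma^2=\mathrm{Var}(L_t\mid H,\mu),\qquad\beta=-m^0-\frac{\Lambda_t}{\sqrt n},$$
where $m^0$ is the part of $m$ due to the set-up states. A state $S$ of channel $i\in A$ recorded in $H$ contributes $(1-\bar y_i)(S/\mu_i-1)$ to $\sqrt n\,m$. It contributes $(1-\bar y_i)^2(1-\mu_i)S/\mu_i^2\ge0$ to $n\tau^2$. A martingale bound gives $\mathbb E|m|=O(1)$.

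We have $\sum_{i\in A}U_i=\sum_{s\le t}\xi_s$, where
$$\xi_s=\sum_{i\in A}\frac{P_i(s)S_i(s)(Y_i(s)-\bar y_i)}{\kappa\mu_i}.$$
Given $H$ and $\mu$, the probes and the unsensed states keep their original laws. So the $\xi_s$ are conditionally independent and $O(1)$. Since $\sum_s(1-Y_i(s))\bar y_i=\sum_sY_i(s)(1-\bar y_i)$, their conditional means add up to
$$\sum_{i\in A}\sum_{s\le t}Y_i(s)(1-\bar y_i)\big(S_i(s)/\mu_i-1\big)=\sqrt n\,(m-m^0).$$
Hence
$$\mathbb E[L_t\mid H,\mu]=m+\beta.\tag{4}$$
This identity is the key point. Up to the drift $\beta$, the error of the leader's count estimates a derivative of the jammers' own log-likelihood.

Each of $n\sigma^2$ and $n\tau^2$ is a sum of $O(n)$ terms, taken from a fixed finite family of smooth functions of $(\mu,\bar y)$. Also $\bar y$ changes by $O(1/n)$ per slot. So $\sigma^2$, $\tau^2$ and their $\mu$-gradients are $O(1)$, and $\sigma^2,\tau^2$ change by $O(1/n)$ per slot. Likewise $m^0$, its gradient and its total variation in $t$ are $O(t_0/\sqrt n)=o(1)$.

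Finally, with $\mathbf i=\sqrt{-1}$, put
$$k_t=\exp\Big(\mathbf i\omega\beta-\frac{\omega^2}2(\sigma^2+\tau^2)\Big),\qquad D_t=\frac{\mathrm{div}(v\pi)}\pi\,\mathrm{Re}\,k_t,\qquad\chi=1+\frac{\|\nabla\pi\|}{\pi}.$$
Then $\mathbb E\chi<\infty$ and $D_t=O(\chi)$. The preceding bounds give, over $n/2\le t<n$,
$$\mathrm{TV}(\mathrm{Im}\,k)=O\Big(\frac{\omega(\Lambda+t_0)}{\sqrt n}\Big),\qquad\mathrm{TV}(D)=O\Big(\chi\Big(1+\frac\Lambda{\sqrt n}\Big)\Big).\tag{5}$$

**Lemma 4.** Uniformly in $n/2\le t<n$,
$$\mathbb E\big[f_t(\sin\omega W_t-\mathrm{Im}\,k_t)\big]=\frac\omega{\sqrt n}\,\mathbb E\big[-\partial f_t+f_t(Q_t-D_t)\big]+O\Big(\frac{\omega^2+z}{\sqrt n}\Big)+o\Big(\frac1{\sqrt n}\Big).$$

**Proof:** We drop the subscript $t$.

*Linearization.* Since $\sum_{i\in A}t\bar y_i=tJ-\Lambda_t$, we have, whenever all $F_i>0$,
$$\sqrt n\,W=\sum_{i\in A}U_i\frac t{t+M_i}-\Lambda_t.$$
The fixed moments of $M_i/\sqrt n$ and $U_i/\sqrt n$ are $O(1)$, and $|M_i|\le t/2$ except with probability $O(e^{-cn})$. Expanding $t/(t+M_i)$ gives
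$$\mathbb EQ^2=O(1),\qquad\mathbb E(W-L)^2=O(1/n),\qquad\mathbb E\big|W-L-Q/\sqrt n\big|=O(1/n).$$
Next,
$$|1-\cos\omega L|\le\frac{\omega|\sum U_i|}{\sqrt n}+2\min\Big(1,\frac{\omega\Lambda}{\sqrt n}\Big).$$
By Cauchy–Schwarz, $\mathbb E|Q(1-\cos\omega L)|=O(\omega+\sqrt{\omega z})=O(\omega+z)$. Taylor's theorem now gives
$$\mathbb E[f\sin\omega W]=\mathbb E[f\sin\omega L]+\frac\omega{\sqrt n}\mathbb E[fQ]+O\Big(\frac{\omega^2+z}{\sqrt n}+\frac1n\Big).\tag{6}$$

*Conditioning.* Use (4) and expand the characteristic function of each $\xi_s$ to second order. This yields
$$\mathbb E[e^{\mathbf i\omega L}\mid H,\mu]=\exp\big(\mathbf i\omega(m+\beta)-\omega^2\sigma^2/2\big)+O(\omega^3/\sqrt n).\tag{7}$$

*Integration by parts.* For $\Phi(H,\mu)$ vanishing off the support of $\pi$, let $I[\Phi]$ be $\int\Phi\mathcal L\,d\mu$, summed over the states in $H$ and averaged over the jammers' bits. Then $I[\pi\varphi]=\mathbb E\varphi$ and $|I[\Phi]|\le\int\sup_H|\Phi|\,d\mu$. If $\Phi$ is continuously differentiable in $\mu$, then
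$$I[\Phi m]=-\frac1{\sqrt n}I[\mathrm{div}(v\Phi)].$$

Let $\phi_s=\exp(\mathbf ism+s^2\tau^2/2)$ for $0\le s\le\omega$, so that $|\phi_s|=O(1)$. Apply the last identity to $\Phi\phi_s$ and use $\partial m=-\sqrt n\,\tau^2$. The terms $\pm sI[\Phi\tau^2\phi_s]$ cancel, leaving
$$\frac d{ds}I[\Phi\phi_s]=-\frac{\mathbf i}{\sqrt n}\,I\Big[\Big(\mathrm{div}(v\Phi)+\frac{s^2}2\Phi\,\partial\tau^2\Big)\phi_s\Big].\tag{8}$$

Take $\Phi=\pi fk$. By (7), $I[\Phi\phi_\omega]=\mathbb E[fe^{\mathbf i\omega L}]+O(\omega^3/\sqrt n)$, while $I[\Phi\phi_0]=\mathbb E[fk]$. We have
$$\mathrm{div}(v\Phi)=\mathrm{div}(v\pi)fk+\pi k\,\partial f+\pi f\,\partial k.$$
The contributions to $I[\cdots]$ in (8) are as follows.

- Apply (8) once more, with $\mathrm{div}(v\pi)fk$ in place of $\Phi$. This function has gradient $O_*(1)$ because $\pi$ is smooth. So the first term contributes $\mathbb E[fk\,\mathrm{div}(v\pi)/\pi]+O_*(1/\sqrt n)$. Here we used that $\nabla\pi=0$ wherever $\pi=0$.
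- Since $\mathbb E|k\phi_s-1|=O(\omega(1+z))$, the second term contributes $\mathbb E[\partial f]+O(\omega(1+z))$.
- Since $|\partial k|=O(\omega^2)+o(1)$, the third term and the term with $\partial\tau^2$ contribute $O(\omega^2)+o(1)$.

Integrate (8) over $[0,\omega]$, take imaginary parts, and substitute into (6). ∎

**Lemma 5.** If $\mathbb E[Z+\Lambda]=O_*(\sqrt n)$, then
$$\sum_{n/2\le t<n}\mathbb E\big[-\partial f_t+f_t(Q_t-D_t)\big]\ge\frac{\varepsilon^5n}2-o(n).$$

**Proof:** Consider the event on which:

- $\mathcal E$ holds and $Z+\Lambda\le n^{0.6}$;
- every $M_i$ and $M_i'$ changes by at most $\sqrt j\log n$ over every interval of $j$ slots, for all $j$.

By the inequalities of Markov and Azuma, it has probability $1-o(1)$. Its complement contributes $o(n)$, because $\partial f_t=O(1)$, $\mathbb EQ_t^2=O(1)$, and $D_t=O(\chi)$ with $\chi$ a fixed integrable function of $\mu$. We now work on this event. The sum of $f_t$ over any interval is at most $2Z$ in absolute value.

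Summation by parts and (5) give $\sum f_tD_t=O(\chi n^{0.7})$.

We have $Q_t=O(\log^2n)$, and $Q_t$ changes by $O(n^{-0.1}\log^2n)$ within a block of $\lceil n^{0.8}\rceil$ slots. Freezing it on each block gives $\sum f_tQ_t=O(n^{0.9}\log^2n)$.

For $i\in A$, let $\delta_i=\sum_{s\le t}(Y_i(s)-y^*_i)$. Then $\sum_{s\le t}r_i(s)=\nu t-\mu_i\delta_i$, so the numbers $\mu_i\delta_i$ differ pairwise by at most $Z$. Also $\sum_{A}\delta_i=-\Lambda_t$. Hence $\delta_i=O(n^{0.6})$ for every $t$. Since
$$-\partial f_t=v_b(1-Y_b(t+1))-v_a(1-Y_a(t+1))$$
and $1-y^*_i=\nu/\mu_i$, we obtain
$$\sum_t-\partial f_t=\frac{n\nu^2}2\Big(\frac{1-\mu_b}{\mu_b^2}-\frac{1-\mu_a}{\mu_a^2}\Big)+O(n^{0.6}).$$
The bracket is at least $\mu_a-\mu_b\ge\varepsilon$, and $\nu\ge\varepsilon^2$. ∎

**Theorem 1.** There are $c_1,c_2>0$, depending only on $K$ and $\varepsilon$, such that the following hold whenever $N+J\le K$.

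(a) Let $\pi$ be a smooth prior supported on matched $\varepsilon$-regular instances, and let $T\ge T_0(K,\varepsilon,\pi)$. Against every sensing-only jammer algorithm, CLJ has $R_T(\pi)\le-c_1\sqrt T$.

(b) Against the algorithm of Section 3.2, every SU algorithm has $R_T(\mu)\ge-c_2\sqrt T$ on every matched $\varepsilon$-regular instance. This holds even if the SUs are centrally controlled and know $\mu$ and the jammers' past.

The sine term earns order $\omega^3\sqrt n$, and the gradient term costs order $\omega^4\sqrt n$. A small $\omega$ therefore leaves a net gain.

**Proof:** (a) On $\mathcal E$, let
$$h(t+1)=x^*-x^0-\rho\,(\mathrm{Im}\,k_t)\,d\qquad\text{for } n/2\le t<n,$$
and let $h=x^*-x^0$ in earlier slots. Off $\mathcal E$, let $h=0$. Lemma 3 applies to $h$. By (5), $\mathbb E\,\mathrm{TV}(h)=O(\omega^3z)+o(1)$, so the variation term in (2) and (3) is $O(\omega\,\mathbb E\Lambda)+o(\sqrt n)$.

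On $\mathcal E$ we have
$$x^0+u(t+1)=x^*+\big(g(t+1)-h(t+1)\big)+\rho(\sin\omega W_t-\mathrm{Im}\,k_t)\,d,$$
with the last term absent for $t<n/2$. Let $\Sigma$ denote the sum in Lemma 5. It is always $O_*(n)$. Combining (1), (2) and Lemma 4 gives
$$G\ge(\varepsilon-O(\omega))\,\mathbb E\Lambda+\frac{\omega^3}{\sqrt n}\Sigma-O(\omega^4\sqrt n)-o(\sqrt n).\tag{9}$$
Using (3) in place of (2) gives
$$G\ge(\varepsilon-O(\omega))\,\mathbb E\Lambda+\frac\rho2\mathbb EZ-O_*(\sqrt n).\tag{10}$$

Choose $\omega$ small enough that the coefficient of $\mathbb E\Lambda$ is at least $\varepsilon/2$. If $G\ge\sqrt n$, Lemma 2 finishes the proof. Otherwise (10) gives $\mathbb E[Z+\Lambda]=O_*(\sqrt n)$. Then Lemma 5 and (9) give
$$G\ge\omega^3\big(\varepsilon^5/2-O(\omega)\big)\sqrt n-o(\sqrt n).$$
The bracket is positive for a small $\omega$ depending only on $K$ and $\varepsilon$. Lemma 2 applies again, since $t_0=o(\sqrt T)$.

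(b) Suppose the jammers draw $Y(t)$ afresh with marginals $y(t)$. Then the expected number of successes in that slot is at most
$$\max_x\sum_i\mu_ix_i(1-y_i(t))\le V(\mu)+\|y(t)-y^*\|_1.\tag{11}$$

View the jammers' samples of each channel as an i.i.d. sequence. Except with probability $O(1/T)$, all empirical means of between $\ell$ and $T$ samples are within $T^{-1/10}$ of the truth. On this event, Lemma 1(b) shows that $y_i(t)\ge\varepsilon/2$ on $A$. It also bounds $\|y(t)-y^*\|_1$ by a constant times the largest estimation error on $A$.

So $t$ slots after the initial sweep, each channel of $A$ has at least $\varepsilon t/4$ samples, except with probability $O(e^{-ct}+1/T)$. Empirical means form a reverse martingale. By Doob's inequality, the largest error over all sample sizes at least $j$ has expectation $O(j^{-1/2})$. Hence $\mathbb E\|y(t)-y^*\|_1=O(t^{-1/2})$. Sum over $t$ and add $O(\ell)$ for the sweep. ∎

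## 4 Unmatched Instances

In an unmatched instance, the SUs randomize over a channel $a\in B\setminus A$ that the jammers should never attack. The jammers still need to know $\mu_a$, because their optimal attack brings the other channels of $B$ down to that success probability. Each sample of $a$ costs them an attack.

### 4.1 SU and Jammer Algorithms

The SUs run CLJ unchanged, and on $\mathcal E$ it sets $d=0$.

For the lower bound on regret, the jammers sense each channel $\lceil T^{2/3}\rceil$ times. In every later slot they draw $Y(t)$ with the optimal marginals of the empirical instance, or uniformly if that instance is not $\varepsilon/2$-regular.

### 4.2 Analysis

**Lemma 6.** Let $\pi$ be smooth and supported on unmatched $\varepsilon$-regular instances. For $T\ge T_0(K,\varepsilon,\pi)$, every sensing-only jammer algorithm has $\mathbb E[Z+\Lambda]\ge cn^{2/3}$.

**Proof:** We may define $Z$ and $\Lambda$ with the true sets $A$ and $B$, which changes the expectation by $o(1)$. Fix $\mu$, let $B\setminus A=\{a\}$, and take $b\in A\cap B$. Let $n_i$ be the number of attacks on $i$ in slots $1,\dots,n$. Then $n_a\le\Lambda$ and $|\mu_a(n-n_a)-\mu_b(n-n_b)|\le Z$. Hence
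$$Z+\Lambda\ge n\,\big|\mu_a-\mu_b(1-n_b/n)\big|.\tag{12}$$

Let $\delta=n^{-1/3}$ and $\mu'=\mu+\delta e_a$, and suppose that both instances lie in the support of $\pi$. By Lemma 1(b), they have the same $A$ and $B$. By the chain rule, the Kullback–Leibler divergence between the jammers' observations under $\mu$ and under $\mu'$ is $O(\delta^2(t_0+\mathbb E_\mu\Lambda))$.

If $\mathbb E_\mu\Lambda\le c'n^{2/3}$ for a small enough $c'$, this divergence is at most $1/2$. By Pinsker's inequality, the total variation distance is then at most $1/2$. Apply this to the event $\{\mu_b(1-n_b/n)>\mu_a+\delta/2\}$ and use (12). We get
$$\mathbb E_\mu[Z+\Lambda]+\mathbb E_{\mu'}[Z+\Lambda]\ge n\delta/4.$$
In either case, this sum is at least $\min(c',1/4)\,n^{2/3}$.

Let $\pi_a$ be the restriction of $\pi$ to instances with $B\setminus A=\{a\}$. Integrate the last bound against $\min(\pi_a(\mu),\pi_a(\mu+\delta e_a))$ and sum over $a$. The total mass of these weights tends to $1$ as $\delta\to0$, and the left side is at most $2\,\mathbb E[Z+\Lambda]$. ∎

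**Theorem 2.** There are $c_3,c_4>0$, depending only on $K$ and $\varepsilon$, such that the following hold whenever $N+J\le K$.

(a) Let $\pi$ be a smooth prior supported on unmatched $\varepsilon$-regular instances, and let $T\ge T_0(K,\varepsilon,\pi)$. Against every sensing-only jammer algorithm, CLJ has $R_T(\pi)\le-c_3T^{2/3}$.

(b) Against the jammers of Section 4.1, every SU algorithm has $R_T(\mu)\ge-c_4T^{2/3}$ on every unmatched $\varepsilon$-regular instance, even with central control and knowledge of $\mu$.

**Proof:** (a) Take $h=x^*-x^0$ on $\mathcal E$ and $h=0$ otherwise. By (1) and (3),
$$G\ge\varepsilon\,\mathbb E\Lambda+\frac\rho2\mathbb EZ-O_*(\sqrt n).$$
Lemmas 6 and 2 give the claim.

(b) The sweep costs the jammers $O(T^{2/3})$. Afterwards $\mathbb E\|y(t)-y^*\|_1=O(T^{-1/3})$ by Lemma 1(b). Sum (11) over the slots. ∎

## 5 Jammers That Use Collisions

Suppose now that the jammers also observe, on each channel they attack, whether an SU transmitted. They can then correct their estimation error by gradient steps near the empirical equilibrium, an idea used in [6].

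**Theorem 3.** Let $N+J\le K$. There is a jammer algorithm of this kind against which every SU algorithm has $R_T(\mu)\ge-O(T^{1/3})$ on every $\varepsilon$-regular instance.

**Proof:** The jammers sense each channel $\lceil T^{1/3}\rceil$ times. Let $y^0$ be optimal for the empirical instance. Except with probability $O(1/T)$, that instance is $\varepsilon/2$-regular, has the correct set $A$, and satisfies $\|y^0-y^*\|\le\varepsilon/4$. We work on this event. The expectation of $\|y^0-y^*\|^2$ over it is $O(T^{-1/3})$.

Starting from $y^0$, the jammers run projected gradient ascent with step $T^{-2/3}$. The feasible set consists of vectors supported on $A$, with sum $J$, within distance $\varepsilon/4$ of $y^0$. They draw $Y(t)$ with the current marginals $y(t)$. The gradient $\hat w(t)$ has coordinates $\mathbf 1\{\text{an SU was jammed on }i\}/y_i(t)$ for $i\in A$, and these are $O(1)$.

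Let $w_i(t)$ be the probability, given the past, that channel $i$ is idle and some SU transmits on it. Then $\hat w(t)$ is unbiased for $w(t)$ on $A$. The expected number of successes in slot $t$ is at most
$$\sum_iw_i(t)(1-y_i(t))\le V(\mu)+\langle y^*-y(t),w(t)\rangle.$$
The first inequality in the proof of Lemma 3, with a constant comparator, gives
$$\sum_t\langle y^*-y(t),\hat w(t)\rangle\le\tfrac12T^{2/3}\|y^*-y^0\|^2+O(T^{1/3}).$$
Take expectations and add $O(T^{1/3})$ for the sweep. ∎

**Discussion:** It is argued in [1] that jammers gain nothing from detecting SUs that hop in every slot. Against CLJ, Theorems 1–3 show that detection is worth a power of $T$ on both kinds of instance.

The prior is only a device for expressing ignorance. Take any nonempty open set of $\varepsilon$-regular instances of one kind, and let $T$ be large. By Theorems 1 and 2, every sensing-only jammer algorithm concedes the stated gain on some instance in that set.

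## 6 Example and Comparison of Benchmarks

Take $(K,N,J)=(3,2,1)$, the smallest network with $J<N$ and $N+J\le K$. Let $\mu_1>\mu_2>\mu_3$.

If $1/\mu_3<1/\mu_1+1/\mu_2$, the instance is matched, with
$$x_i^*=\frac{2/\mu_i}{\sum_j1/\mu_j},\qquad y^*_i=1-x_i^*.$$
If the inequality is reversed, the instance is unmatched, with
$$x^*=\Big(\frac{\mu_2}{\mu_1},\,1,\,1-\frac{\mu_2}{\mu_1}\Big),\qquad y^*=\Big(1-\frac{\mu_3}{\mu_1},\,\frac{\mu_3}{\mu_1},\,0\Big).$$
So the optimal gain has order $\sqrt T$ where the reciprocals $1/\mu_i$ are the sides of a triangle, and order $T^{2/3}$ where they are not.

The benchmark of [1] is the throughput per slot, $V_{\rm op}$, of the best uniform hopping over a set of top channels against the attack prescribed there. Regret against it equals $T(V_{\rm op}-V)+R_T$. For the priors of Theorems 1 and 2, its optimal value against the worst sensing-only jammers is therefore
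$$T\,\mathbb E[V_{\rm op}-V]-\Theta(\sqrt T)\qquad\text{and}\qquad T\,\mathbb E[V_{\rm op}-V]-\Theta(T^{2/3}),$$
respectively. The linear term can have either sign.

| $\mu$ | Kind | $V_{\rm op}$ | $V$ |
|---|---|---|---|
| $(0.6,0.5,0.4)$ | matched | $19/30\approx0.633$ | $24/37\approx0.649$ |
| $(0.9,0.3,0.1)$ | unmatched | $3/5$ | $11/30\approx0.367$ |

Near the first instance, CLJ beats the benchmark of [1] against every sensing-only jammer algorithm. Near the second, the attack in [1] is far from the worst one, and no SU algorithm can guarantee that benchmark.

## 7 Conclusions and Future Directions

For smooth priors on $\varepsilon$-regular instances of one kind, the optimal regret against coordinated sensing-only jammers is $-\Theta(\sqrt T)$ or $-\Theta(T^{2/3})$. Decentralized SUs with no knowledge of the statistics attain the same order as an informed controller.

We have not optimized the constants or the required horizon. The list of sequences in Lemma 2 is shown to exist but is not constructed efficiently. The set-up relies on exactly $J$ channels being attacked, so uncoordinated jammers whose attacks overlap are not covered. It would also be interesting to determine how the two rates meet near the boundary between matched and unmatched instances.

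## References

[1] S. Sawant, R. Kumar, M. K. Hanawal and S. J. Darak, "Learning to coordinate in a decentralized cognitive radio network in presence of jammers," arXiv:1803.06810, 2018.

[2] J. Rosenski, O. Shamir and L. Szlak, "Multi-player bandits: a musical chairs approach," ICML, 2016.

[3] E. Boursier and V. Perchet, "SIC-MMAB: Synchronisation involves communication in multiplayer multi-armed bandits," NeurIPS, 2019.

[4] S. Mahesh, A. Rangi, H. Xu and L. Tran-Thanh, "Multi-player bandits robust to adversarial collisions," arXiv:2211.07817, 2022.

[5] B. O'Donoghue, T. Lattimore and I. Osband, "Matrix games with bandit feedback," UAI, 2021.

[6] A. Maiti, K. Jamieson and L. J. Ratliff, "On the limitations and possibilities of Nash regret minimization in zero-sum matrix games under noisy feedback," arXiv:2306.13233.

[7] A. Assos, Y. Dagan and C. Daskalakis, "Maximizing utility in multi-agent environments by anticipating the behavior of other learners," arXiv:2407.04889, 2024.

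[8] Y. Su and E.-V. Vlatakis-Gkaragkounis, "No coin left behind: Maximizing strategic surplus against no-regret dynamics," arXiv:2604.05129, 2026.

[9] Y. Su and E.-V. Vlatakis-Gkaragkounis, "Noise shapes the surplus: Strategic play against no-regret learners," arXiv:2610.36621, 2026.

[10] M. Bun, J. Ullman and S. Vadhan, "Fingerprinting codes and the price of approximate differential privacy," STOC, 2014.

[11] C. Dwork, A. Smith, T. Steinke, J. Ullman and S. Vadhan, "Robust traceability from trace amounts," FOCS, 2015.

[12] T. T. Cai, Y. Wang and L. Zhang, "Score attack: A lower bound technique for optimal differentially private learning," arXiv:2303.07152, 2023.

[13] M. Zinkevich, "Online convex programming and generalized infinitesimal gradient ascent," ICML, 2003.

[14] E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman, "Regret to the best vs. regret to the average," Machine Learning, 2008.

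[15] I. Newman, "Private vs. common random bits in communication complexity," Information Processing Letters, 1991.

[16] G. Bartók, D. Foster, D. Pál, A. Rakhlin and C. Szepesvári, "Partial monitoring: classification, regret bounds, and algorithms," Mathematics of Operations Research, 2014.

[17] A. J. Goldman and A. W. Tucker, "Theory of linear programming," in *Linear Inequalities and Related Systems*, Princeton University Press, 1956.
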